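\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{observation}{Observation}
\newtheorem{net}{Network}
\newcommand{\wt}{\mathrm{wt}}

\title{Selection Networks of Size $n(\log k+1)+O(k^{3.5})$ for $k$ a Power of Two, and Second-Order Bounds for Other Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Second-Order Bounds for Selection Networks}
\institute{}

\begin{document}
\pagestyle{headings}
\maketitle

\begin{abstract}
A selection network outputs the $k$ largest of its $n$ inputs in sorted order. For a fixed $k=2^j\ge4$, the networks of Karpi\'nski and Piotr\'ow have $n(\log k+1)+\Theta((\log n)^{j-1})$ comparators. We remove the dependence of the second term on $n$. For every power of two $k$ and every $n\ge k$ we construct a network with at most $n(\log k+1)+O(k^{3.5})$ comparators. For fixed $k$ this is optimal up to an additive constant. We also prove that no other $k$ has this property. Let $J=\lceil\log(k+1)\rceil$, and let $\rho$ be the number of leading ones of $k-1$ written with $J$ bits. If $k$ is fixed and is not a power of two, then $\rho\ge1$, and the optimal size exceeds $Jn$ by $\Omega((\log n)^{\rho})$ and by $o((\log n)^{\rho+1})$. For $k=2^J-1\ge3$ the excess is $\Theta((\log n)^{J-1})$, so Yao's upper bound of 1980 is tight for these $k$.
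\end{abstract}

\section{Introduction}

A comparator network performs the same comparisons on every input, so it can be translated gate by gate into a boolean formula. This has made sorting networks \cite{batcher,knuth} a standard tool for passing a cardinality constraint $x_1+\dots+x_n<k$ to a SAT-solver \cite{een,asin}. Only the $k$ largest outputs matter in this application, and a \emph{selection network} suffices. Codish and Zazon-Ivry \cite{codish} proposed pairwise networks for the task. Karpi\'nski and Piotr\'ow \cite{kp} made them smaller with a new merger, taking $n$ and $k$ to be powers of two. Their later work \cite{kp2} uses gates with more than two inputs. Here we count ordinary comparators.

Put $J=\lceil\log(k+1)\rceil$, with logarithms to base 2. Alekseev \cite{alekseev} proved that $J(n-k)$ comparators are necessary, even if the selected values may come out in any order. Yao \cite{yao} proved that for fixed $k$ the optimum is $Jn$ plus a power of $\log n$, with an exponent that is at most $J-1$ and grows like $\log k$. He also showed that the optimum for $k=3$ is $2n+\log n+O(1)$. For fixed $k$ the leading term is thus known, and constructions compete on the second term. For $k=2^j\ge4$, the second term of \cite{kp} is asymptotic to $(\log n)^{j-1}/(j-1)!$ (see Section~\ref{sec:cube}). The opposite range, with $k$ proportional to $n$, was studied by Pippenger \cite{pippenger} and by Jimbo and Maruoka \cite{jm}, and we do not address it.

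The second term has recently been examined for small $k$ and unordered outputs. Oliveira \cite{oliveira} determines several exact sizes. He reports lower bounds of Tomar, among them $3n-11$ for $k=4$ and $3n-14+\lceil\log\lceil n/5\rceil\rceil$ for $k=5$. He also reports an announcement, with a machine-checked proof, that the optimum for $k=4$ is $3n-10$ for all $n\ge6$. We know these two works only through his account and do not use them. To our knowledge, a bounded second term was not known for any $k>4$, and a superlogarithmic lower bound on it was not known for any $k$.

In this paper we construct, for every power of two $k$ and every $n\ge k$, a selection network with at most
\[
 n(\log k+1)+O(k^{3.5})
\]
comparators (Theorem~\ref{thm:main}). The construction is explicit and the implied constant is absolute. Its distance from Alekseev's bound does not depend on $n$.

We then turn to the other values of $k$. Let $\rho=\rho(k)$ be the largest integer with
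\begin{equation}\label{eq:rho}
 k>2^J-2^{J-\rho}.
\end{equation}
This is the number of leading ones in the $J$-bit expansion of $k-1$. We have $0\le\rho\le J-1$, and $\rho=0$ exactly when $k$ is a power of two. For fixed $k$ with $\rho\ge1$ we prove that the second term is
\[
 \Omega\bigl((\log n)^{\rho}\bigr)\qquad\text{and}\qquad O\bigl((\log n)^{\rho+1-1/(4k)}\bigr)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). Its exponent is therefore governed by the leading bits of $k$, rather than by the size of $k$. For example, $\rho=1$ for all $k$ with $2^{J-1}<k\le\frac34 2^J$. For three infinite families of $k$ we obtain the exact order.

The idea of the main construction is the following. Repeated pairwise splitting discards all but polylogarithmically many wires at the optimal price of $J$ comparators each. The remaining wires depend on common inputs, and that makes them expensive to combine. We show that, when $k$ is a power of two, such a wire can be mixed with inputs that have not yet been used, so that the resulting wires can be treated as independent. This is done at the optimal price too, and splitting can then resume.

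Section~2 fixes the notation. Section~3 recalls the pairwise networks and describes their splitting part. Sections~4 and~5 present the new networks and bound their size. Section~6 gives networks for the other values of $k$, and Section~7 proves the lower bound.

\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$. A \emph{comparator} replaces the values on two lines by their maximum and their minimum. A \emph{network} is a sequence of comparators on $n$ lines, and its \emph{size} is the number of comparators. We let the maximum go to either line. A network of this kind can be rewritten, with the same size and a fixed permutation of the outputs, so that the maximum always goes to the upper line \cite[Exercise 5.3.4--16]{knuth}.

\begin{definition}[selection network]
Let $1\le k\le n$. A network is a \emph{selection network} if on every input its first $k$ outputs are the $k$ largest values in nonincreasing order. The least size of such a network is $W(n,k)$. If these $k$ values may appear in any order, the least size is $U(n,k)$.
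\end{definition}

Clearly $U(n,k)\le W(n,k)$. We prove the upper bounds for $W$, which is the notion used in \cite{kp}, and the lower bounds for $U$.

An input is \emph{admissible} if it consists of zeros and at most $k$ ones. A network that sorts all admissible inputs is a selection network. Indeed, comparators commute with nondecreasing maps, so we may assume distinct values and threshold them at the $i$-th largest, for each $i\le k$.

A \emph{wire} is a piece of a line between two consecutive comparators, or before the first or after the last one. On zero-one inputs each wire computes a monotone function. A comparator turns $u,v$ into $u\vee v$ and $u\wedge v$, and it preserves the number of ones. The next definition is Alekseev's; see \cite[Section 5.3.4]{knuth}.

\begin{definition}[weight and level]
The \emph{weight} $\wt(w)$ of a wire $w$ is the least number of ones in an input on which $w=1$. Input wires have \emph{level} $0$. If a comparator receives wires $u,v$ of levels $\ell\le\ell'$, then $u\vee v$ has level $\ell$ and $u\wedge v$ has level $\ell'+1$.
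\end{definition}

\begin{observation}\label{obs:level}
We have $\wt(u\vee v)=\min\{\wt(u),\wt(v)\}$ and $\wt(u\wedge v)\le\wt(u)+\wt(v)$, with equality if $u$ and $v$ depend on disjoint sets of inputs. Hence a wire of level $\ell$ has weight at most $2^\ell$. Each comparator adds one to the sum of the levels, so the size of a network is the sum of the levels of its outputs.
\end{observation}

A wire of level $\ell$ is \emph{heavy} if its weight is $2^\ell$. A wire of weight greater than $k$ holds $0$ on every admissible input, and its level is at least $J$. This gives Alekseev's bound $U(n,k)\ge J(n-k)$.

\begin{definition}[filter]
A network is a \emph{filter} if no wire has level greater than $J$ and every output of level $J$ has weight greater than $k$. Its outputs of level less than $J$ are called \emph{live}.
\end{definition}

\begin{lemma}\label{lem:finish}
If there is a filter on $n\ge k$ lines with $m$ live outputs, then $W(n,k)\le Jn+km$ and $W(n,k)\le Jn+O(m\log^2 m)$.
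\end{lemma}

\begin{proof}
The filter has size at most $Jn$. On an admissible input it leaves all the ones on live outputs. Apply to these outputs either $k$ passes of bubble sort or Batcher's sorting network \cite{batcher}, and list them first. \qed
\end{proof}

\section{Pairwise and cube networks}\label{sec:cube}

A pairwise selection network compares its inputs in pairs. It then recursively selects $k$ of the winners and $k/2$ of the losers, and merges the two results. The merger of \cite{kp} has size $(k\log k)/2$. Let $P(\nu,j)$ be the size of the network of \cite{kp} for $n=2^\nu$ and $k=2^j$. Then $P(\nu,0)=2^\nu-1$, $P(1,1)=1$, $P(2,2)=5$, and
\[
 P(\nu,j)=P(\nu-1,j)+P(\nu-1,j-1)+2^{\nu-1}+j2^{j-1}\qquad(0<j<\nu).
\]
The excess $E(\nu,j)=P(\nu,j)-(j+1)2^\nu$ satisfies the same recurrence without the term $2^{\nu-1}$. Thus $E(\nu,1)=-3$ and $E(\nu,2)=\nu-9$, and induction on $j$ gives the following.

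\begin{observation}\label{obs:kp}
For fixed $k=2^j\ge4$, the network of \cite{kp} has size
\[
 n(\log k+1)+(1+o(1))\frac{(\log n)^{j-1}}{(j-1)!}.
\]
\end{observation}

We keep the splitting part of this recursion, which also underlies Yao's bound \cite{yao}, and drop the mergers.

\begin{net}[$cube$]\label{net:cube}
Input: $m\ge1$ wires of a common level $\ell<J$. Put $r=J-\ell$ and $d=\lceil\log m\rceil$.
\begin{enumerate}
\item Number the lines $0,\dots,m-1$. Name each line by the set $a\subseteq[d]$ of positions of the ones in its binary expansion. Every subset of a name is again a name.
\item For $t=1,\dots,d$, and for every name $a$ with $t\in a$ and $|a\cap[t-1]|<r$, compare lines $a\setminus\{t\}$ and $a$. Send the maximum to $a\setminus\{t\}$.
\end{enumerate}
\end{net}

On zero-one inputs this is the down-compression of extremal set theory \cite{frankl}, and it has the familiar effect.

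\begin{lemma}\label{lem:cube}
Output $a$ of $cube$ has level $\ell+\min\{r,|a|\}$. Suppose that fewer than $2^r$ of the $m$ input wires hold $1$. Then the names of the outputs holding $1$ form a family closed under taking subsets. In particular, output $a$ holds $1$ only if at least $2^{|a|}$ input wires do, and all outputs of level $J$ hold $0$.
\end{lemma}

\begin{proof}
By induction, line $a$ has level $\ell+\min\{r,|a\cap[t]|\}$ after stage $t$.

For the second claim, first run the network without the condition $|a\cap[t-1]|<r$. Treat the subsets of $[d]$ that are not names as lines holding $0$; they keep this value. After stage $t$ the values are nonincreasing in each of the coordinates $1,\dots,t$. For coordinate $t$ this is the effect of the stage. For the earlier coordinates it holds because the maximum and the minimum of two nonincreasing functions are nonincreasing. So before stage $t$, a one on a line $a$ with $|a\cap[t-1]|\ge r$ would force $2^r$ ones. The comparators excluded by the condition therefore see only zeros, and omitting them changes nothing. \qed
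\end{proof}

The number of outputs of $cube$ of level less than $J$ is at most
\begin{equation}\label{eq:live}
 \sum_{i=0}^{r-1}\binom di\;\le\;4^{r-1}\sum_{i=0}^d\binom di4^{-i}\;=\;4^{r-1}(5/4)^d .
\end{equation}

\section{New smaller selection networks}\label{sec:new}

In this section and the next, $k=2^j$ with $j\ge1$, so that $J=j+1$. We build a filter that takes up its inputs gradually. An input is \emph{new} if it has not been used so far.

Suppose that we have several heavy wires of level $\ell$. We cannot simply pass them to $cube$, because $q$ of them may hold $1$ on an input with far fewer than $q2^\ell$ ones. What we do know is that $q$ wires holding $1$ need $q$ ones. We therefore give each such wire $y$ a private network, its \emph{gadget}, whose inputs are $y$ and some new inputs.

\begin{definition}[local weight]
The \emph{local weight} of a wire of a gadget is its weight when the gadget is regarded as a separate network, with $y$ as an ordinary input.
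\end{definition}

Weights and levels continue to refer to the whole network. The gadget will output wires whose local weight is at least $2^{\text{level}}$, together with wires that can be discarded.

\begin{definition}[helper]
For $0\le i<j$, apply $cube$ to $2^i$ new inputs. The output named $[i]$ is a \emph{helper of level $i$}. The other outputs are its \emph{side wires}.
\end{definition}

By Lemma~\ref{lem:cube}, a helper or side wire of level $i'$ has both weight and local weight $2^{i'}$.

During the construction of a gadget, each current wire of level $\ell\le j$ carries a \emph{label} $s\in\{0,\dots,\ell\}$. We maintain the following invariant.
\begin{quote}
(I) A wire with label $s$ is heavy and has local weight at least $2^s$.
\end{quote}
The \emph{deficit} of the wire is $\ell-s$. The next network removes a wire of positive deficit.

\begin{net}[$step$]\label{net:step}
Input: a wire $z$ of level $\ell\le j$ with label $s<\ell$.
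\begin{enumerate}
\item Create helpers $h_s,h_\ell,h_{\ell+1},\dots,h_{j-1}$ of the indicated levels. If $\ell=j$, only $h_s$ is created. Label each side wire by its level.
\item Compare $z$ with $h_s$. Put $p_s=z\vee h_s$ and $z_\ell=z\wedge h_s$.
\item For $i=\ell,\dots,j-1$, compare $z_i$ with $h_i$. Put $p_i=z_i\vee h_i$ and $z_{i+1}=z_i\wedge h_i$.
\item Label $p_s$ by $s$ and, if $\ell<j$, label $p_\ell$ by $s+1$. For $\ell<i<j$, label $p_i$ by $i$ if $s=\ell-1$, and by $i-1$ otherwise.
\end{enumerate}
\end{net}

For example, let $k=4$. A heavy wire of level $2$ meets one new input. A heavy wire of level $1$ meets a new input and then the minimum of two more. In both cases the last minimum has level $3$ and weight $5$.

\begin{lemma}\label{lem:step}
Network~\ref{net:step} preserves (I) and uses fewer than $k$ new inputs. Each wire $p_i$ has level $i$. The wire $z_j$ has level $J$ and weight greater than $k$.
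\end{lemma}

\begin{proof}
The number of new inputs is $2^s+2^j-2^\ell<k$. The wire $p_s$ has level $s$. Its weight and local weight are at least $2^s$, since this is true of both $z$ and $h_s$.

Each helper depends on inputs of its own, so weights and local weights add up along the minima. By induction, for $\ell\le i\le j$ the wire $z_i$ has level $i+1$, and
\[
 \wt(z_i)\ge 2^\ell+2^s+(2^i-2^\ell)=2^i+2^s .
\]
Likewise its local weight is at least $2^{s+1}+2^i-2^\ell$. Taking $i=j$ proves the claim about $z_j$.

For $\ell\le i<j$, the wire $p_i$ has level $i$ and weight $\min\{\wt(z_i),2^i\}=2^i$, so it is heavy. Its local weight is at least $2^{s+1}+2^i-2^\ell$, a number that does not exceed $2^i$. This number is $2^{s+1}$ for $i=\ell$. For $i>\ell$ it is at least $2^{i-1}$, and it equals $2^i$ if $s=\ell-1$. These are the bounds required by the labels. \qed
\end{proof}

The inequality $2^j+2^s>k$, which has to hold even for $s=0$, is where we need $k$ to be a power of two.

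\begin{net}[$gadget_\ell$]\label{net:gadget}
Input: a heavy wire $y$ of level $\ell\le j$.
\begin{enumerate}
\item Label $y$ by $0$.
\item While some wire has positive deficit, apply $step$ to the earliest created such wire.
\end{enumerate}
\end{net}

The shape of this network depends only on $\ell$ and $j$.

\begin{lemma}\label{lem:gadget}
Network~\ref{net:gadget} ends after at most $j^2$ steps and has at most $j^2k$ lines. Each of its outputs either has level $J$ and weight greater than $k$, or has some level $i\le j$ and local weight at least $2^i$. Moreover, the sum of $4^{-i}$ over the outputs of the second kind is at most $4j^2(5/4)^j$.
\end{lemma}

\begin{proof}
A step on a wire of deficit $1$ creates no wire of positive deficit. A step on a wire of deficit $\delta\ge2$ creates at most one wire of deficit $\delta-1$, and at most $j-1$ further wires of deficit $1$. By induction, a wire of deficit $\delta$ causes at most $\delta j$ steps. The wire $y$ has deficit $\ell\le j$, so there are at most $j^2$ steps and at most $1+j^2(k-1)\le j^2k$ lines. The description of the outputs follows from Lemma~\ref{lem:step}, since all deficits are $0$ at the end.

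If $\ell=0$, the only output is $y$ and the sum is $1$. Otherwise $y$ is removed by the first step. A helper of level $i$ and its side wires contribute $\sum_{a\subseteq[i]}4^{-|a|}=(5/4)^i$ to the sum. Replacing $h_i$ by $p_i$ does not change this contribution, and removing wires only lowers it. The helpers of one step have distinct levels below $j$, so one step adds at most $\sum_{i<j}(5/4)^i<4(5/4)^j$. \qed
\end{proof}

We now combine the gadgets. Let $D$ be the least integer with
\begin{equation}\label{eq:D}
 4j^2(j+1)\,5^j\,(5/4)^D<2^D .
\end{equation}

\begin{net}[$round$]\label{net:round}
Input: fewer than $2^D$ heavy wires of levels at most $j$.
\begin{enumerate}
\item Add new inputs, as wires of level $0$, until there are exactly $2^D$ wires.
\item Apply $gadget_\ell$ to each of these wires, where $\ell$ is the level of the wire.
\item For each $\ell$, and each output position of $gadget_\ell$ of level at most $j$, collect the wires at this position in all copies of $gadget_\ell$. Call such a collection a \emph{slot}.
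\item Apply $cube$ to each nonempty slot.
\end{enumerate}
\end{net}

\begin{lemma}\label{lem:round}
Network~\ref{net:round} uses at least one and at most $2^Dj^2k$ new inputs. It creates no wire of level greater than $J$. Its outputs of level $J$ have weight greater than $k$. Its other outputs are heavy, and there are fewer than $2^D$ of them.
\end{lemma}

\begin{proof}
The first two claims follow from the construction and Lemmas~\ref{lem:cube} and~\ref{lem:gadget}.

Fix an admissible input and a slot of level $i$, and suppose that $q$ wires of the slot hold $1$. These wires belong to $q$ different gadgets. By Lemma~\ref{lem:gadget}, each of these gadgets received at least $2^i$ ones. The gadgets occupy disjoint sets of lines, and comparators preserve the number of ones. Hence the input of the whole network has at least $q2^i$ ones.

In particular $q<2^{J-i}$, and Lemma~\ref{lem:cube} applies to the slot. Its outputs of level $J$ hold $0$ on all admissible inputs, so their weight exceeds $k$. If an output $a$ of level $i+|a|\le j$ holds $1$, then $q\ge2^{|a|}$, and the input has at least $2^{i+|a|}$ ones. Every input with fewer ones than that is admissible, so this output is heavy.

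A slot has at most $2^D$ wires. By \eqref{eq:live}, a slot of level $i$ leaves at most $4^{j-i}(5/4)^D$ wires of level below $J$. We sum over the slots of the $j+1$ kinds of gadget, using Lemma~\ref{lem:gadget}. The total is at most
\[
 4^j(5/4)^D\cdot(j+1)\cdot4j^2(5/4)^j ,
\]
which is less than $2^D$ by \eqref{eq:D}. \qed
\end{proof}

\begin{net}[$sel^n_k$]\label{net:sel}
Input: any $n\ge k$ values.
\begin{enumerate}
\item Start with an empty set $Y$ of wires.
\item While at least $2^Dj^2k$ inputs are new, apply $round$ to $Y$, and replace $Y$ by the outputs of level less than $J$.
\item Apply $cube$ to the inputs that are still new, if there are any.
\item Sort all current wires of level less than $J$ by Batcher's network, and list them first.
\end{enumerate}
\end{net}

\begin{lemma}\label{lem:correct}
Steps 1--3 of Network~\ref{net:sel} form a filter. Hence $sel^n_k$ is a selection network.
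\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}, the set $Y$ always satisfies the input condition of $round$, the loop ends, and the wires it discards have level $J$ and weight greater than $k$. Lemma~\ref{lem:cube} gives the same for the wires discarded in step 3, since $k<2^J$. Step 4 is the completion from Lemma~\ref{lem:finish}. \qed
\end{proof}

\section{Sizes of the new networks}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every power of two $k$ and every $n\ge k$,
\[
 (n-k)(\log k+1)\;\le\;U(n,k)\;\le\;W(n,k)\;\le\;n(\log k+1)+Ck^{3.5}.
\]
\end{theorem}

\begin{proof}
The lower bound is Alekseev's. For $k=1$, $n-1$ comparators suffice. Let $k=2^j\ge2$, and count the live outputs of the filter in Lemma~\ref{lem:correct}.

The set $Y$ contributes fewer than $2^D$. The cube in step 3 has dimension at most $D+j+2\log j+1$. By \eqref{eq:live} and \eqref{eq:D}, it contributes at most
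\[
 4^j(5/4)^{D+j+2\log j+1}\le 2j\,5^j(5/4)^D<2^D .
\]
By the minimality of $D$, we have $(8/5)^D=O(j^35^j)$. Since $\log5/\log(8/5)<3.425$, this gives $2^D=O(k^{3.43})$. By Lemma~\ref{lem:finish}, the size of $sel^n_k$ is at most $(j+1)n+O(k^{3.43}\log^2k)$. \qed
\end{proof}

By Observation~\ref{obs:kp}, for every fixed $k=2^j\ge4$ the new network saves $(1+o(1))(\log n)^{j-1}/(j-1)!$ comparators over that of \cite{kp}. No network can save more than a further constant.

The \emph{half encoding} of \cite{asin} describes a comparator with inputs $a,b$, maximum $c$ and minimum $d$ by the clauses $a\Rightarrow c$, $b\Rightarrow c$ and $a\wedge b\Rightarrow d$. Karpi\'nski and Piotr\'ow \cite[Section 6]{kp} proved that the half encoding of any selection network, together with the negation of its $k$-th output, is arc-consistent for $x_1+\dots+x_n<k$. This means that once $k-1$ of the variables $x_i$ are true, unit propagation makes all the others false. Their theorem applies to $sel^n_k$.

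\begin{corollary}
For $k$ a power of two and $n\ge k$, the constraint $x_1+\dots+x_n<k$ has an arc-consistent half encoding with at most $3n(\log k+1)+O(k^{3.5})$ clauses.
\end{corollary}

\section{Networks for other values of $k$}

In this section $k$ is fixed, and the implied constants may depend on it. We apply $cube$ to all $n$ inputs and then group its live outputs. By Lemma~\ref{lem:cube}, the outputs in a group can all hold $1$ only if the input has at least as many ones as their names have subsets. So we look for groups of names with few subsets in common.

\begin{definition}[sparse family]
Let $1\le t\le\ell$. A family of $\ell$-element sets is \emph{$t$-sparse} if, for each $m\in[2k]$, any $m$ distinct members have a union of size at least $\ell+t(m-1)$.
\end{definition}

\begin{lemma}\label{lem:closure}
Any $m$ members of a $t$-sparse family, $1\le m\le2k$, have together at least $m2^\ell-(m-1)2^{\ell-t}$ distinct subsets.
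\end{lemma}

\begin{proof}
Let $S_i$ be the family of $i$-element sets contained in at least one of the $m$ members. For $b\in S_i$, let $\deg b$ be the number of these members that contain $b$. Their union has at least $\ell+t(\deg b-1)$ elements, so $b$ lies in at least $\ell-i+t(\deg b-1)$ sets of $S_{i+1}$. Each set of $S_{i+1}$ contains exactly $i+1$ sets of $S_i$, and $\sum_{b\in S_i}\deg b=m\binom\ell i$. Therefore
\[
 (i+1)|S_{i+1}|\ge(\ell-i-t)|S_i|+tm\binom\ell i .
\]
Put $\Delta_i=m\binom\ell i-|S_i|\ge0$. Since $(i+1)\binom\ell{i+1}=(\ell-i)\binom\ell i$, the inequality becomes
\[
 (i+1)\Delta_{i+1}\le(\ell-t-i)\Delta_i .
\]
Starting from $\Delta_0=m-1$, we get $\Delta_i\le(m-1)\binom{\ell-t}{i}$ for $i\le\ell-t$, and $\Delta_i=0$ for larger $i$. Summing over $i$ proves the lemma. \qed
\end{proof}

The next lemma is an instance of the deletion method of Brown, Erd\H os and S\'os \cite{bes}.

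\begin{lemma}\label{lem:partition}
For fixed $1\le t\le\ell$ and $d\ge2$, the $\ell$-element subsets of $[d]$ can be partitioned into $O(d^{\,t-1/(2k)}\log d)$ families, each of them $t$-sparse.
\end{lemma}

\begin{proof}
Call a collection of $m$ sets, $2\le m\le2k$, a \emph{violation} if its union has fewer than $\ell+t(m-1)$ elements. A given set lies in $O(d^{\,t(m-1)-1})$ violations of size $m$.

Keep each set not yet assigned to a family independently with probability $p=\gamma d^{\,1/(2k)-t}$, where $\gamma>0$ is a small constant. Given that a set $a$ is kept, the expected number of violations that contain $a$ and are kept entirely is at most
\[
 \sum_{m=2}^{2k}O\bigl(\gamma^{m-1}d^{\,(m-1)/(2k)-1}\bigr)\le\frac12 .
\]
Delete every set that lies in such a violation. What remains is $t$-sparse, and it contains each unassigned set with probability at least $p/2$. Hence some $t$-sparse family contains a fraction at least $p/2$ of the unassigned sets. After $O(p^{-1}\log d)$ repetitions no set is left. \qed
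\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $k$,
\[
 W(n,k)\le Jn+O\bigl((\log n)^{\rho+1-1/(4k)}\bigr).
\]
If $k=2^J-1$, or if $J\ge3$ and $k\in\{2^J-2,\,2^J-3\}$, then $W(n,k)\le Jn+O((\log n)^\rho)$.
\end{theorem}

\begin{proof}
Apply $cube$ to all the inputs, with $d=\lceil\log n\rceil$. This is a filter, and its live outputs are named by sets of size less than $J$. Only $O(d^\rho)$ of them have size at most $\rho$, and we leave those alone.

Put $t=\rho+1$. The maximality of $\rho$ in \eqref{eq:rho} gives $k\le2^J-2^{J-t}$. For each $\ell$ with $t\le\ell<J$, partition the names of size $\ell$ as in Lemma~\ref{lem:partition}. Suppose that on an admissible input $m=2^{J-\ell}\le 2k$ wires of one family hold $1$. By Lemmas~\ref{lem:cube} and~\ref{lem:closure}, the number of ones is at least
\[
 m2^\ell-(m-1)2^{\ell-t}>2^J-2^{J-t}\ge k ,
\]
which is impossible. So each family holds fewer than $2^{J-\ell}$ ones, and its wires have level $\ell$.

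Apply $cube$ to each family. By Lemma~\ref{lem:cube} the result is still a filter. A family has at most $d^\ell$ wires, so it leaves $O((\log d)^J)$ live outputs. The total number of live outputs is
\[
 O\bigl(d^\rho+d^{\,\rho+1-1/(2k)}(\log d)^{J+1}\bigr)=O\bigl(d^{\,\rho+1-1/(4k)}\bigr),
\]
and Lemma~\ref{lem:finish} gives the first claim.

If $k=2^J-1$, then $\rho=J-1$, and the first cube already leaves only $O(d^\rho)$ live outputs. In the two remaining cases $\rho=J-2$, and only the names of size $J-1$ need treatment. Each of them intersects $O(d^{J-2})$ others. Greedy colouring therefore splits them into $O(d^{J-2})$ families of pairwise disjoint sets. Two disjoint names of size $J-1$ have $2^J-1>k$ subsets, so each family holds at most one $1$. Applying $cube$ to it leaves a single live output, and Lemma~\ref{lem:finish} applies again. \qed
\end{proof}

\section{A lower bound on the second-order term}

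We refine Alekseev's argument. For each wire we record the inputs that make it cheaper to set to $1$ than its level suggests. The growth of these sets is measured by a potential of entropy type. Entropy potentials have been used before for comparator networks, notably for merging \cite{mpt}.

\begin{theorem}\label{thm:lower}
If $k$ is not a power of two and $n\ge k$, then
\[
 U(n,k)\ge J(n-k)-k+\sum_{i=0}^{\rho}\frac{(\ln n)^i}{i!}.
\]
\end{theorem}

For the proof, fix a network that puts the $k$ largest values on its first $k$ outputs. Put $\theta=1-2^{-\rho}$. Since $\rho\ge1$, we have $\theta\ge1/2$.

For a wire $w$ and $x\in[n]$, let $c_x(w)$ be the least number of \emph{further} ones needed to make $w=1$ when input $x$ is set to $1$. Then
\begin{gather*}
 c_x(w)\le\wt(w)\le c_x(w)+1,\\
 c_x(u\vee v)=\min\{c_x(u),c_x(v)\},\qquad c_x(u\wedge v)\le c_x(u)+c_x(v).
\end{gather*}

\begin{definition}[discount set]
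The \emph{discount set} of a wire $w$ of level $\ell$ is
\[
 X(w)=\{x\in[n]:c_x(w)\le\theta2^\ell\}.
\]
\end{definition}

\begin{observation}\label{obs:low}
If $w$ has level $\ell\le\rho$, then $0<2^\ell-\theta2^\ell\le1$. Hence $x\in X(w)$ if and only if $c_x(w)\le2^\ell-1$. In particular, $X(w)=[n]$ if $\wt(w)<2^\ell$.
\end{observation}

For $r\ge0$ define
\[
 g_r(t)=\sum_{i=0}^r\frac{t^i}{i!},\qquad
 \varphi_r(\mu)=\mu\,g_r\bigl(\ln(n/\mu)\bigr)\quad(0<\mu\le n),\qquad \varphi_r(0)=0 .
\]

\begin{lemma}\label{lem:phi}
The function $\varphi_r$ is nondecreasing on $[0,n]$, with $\varphi_r(n)=n$ and $\varphi_0(\mu)=\mu$. If $r\ge1$, $\mu,\mu'\ge0$ and $\mu+\mu'\le n$, then
\[
 \varphi_r(\mu)+\varphi_r(\mu')\le\varphi_r(\mu+\mu')+\varphi_{r-1}(\mu+\mu').
\]
\end{lemma}

\begin{proof}
The derivative of $\varphi_r$ is $(\ln(n/\mu))^r/r!$, so $\varphi_r$ is nondecreasing and concave. We may assume that $m=\mu+\mu'>0$. Put $t=\ln(n/m)\ge0$. By concavity, the left side is at most $2\varphi_r(m/2)=m\,g_r(t+\ln2)$. Since $g_r'=g_{r-1}$, Taylor's formula gives
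\[
 g_r(t+\ln2)=\sum_{i=0}^rg_{r-i}(t)\frac{(\ln2)^i}{i!}
 \le g_r(t)+g_{r-1}(t)\sum_{i\ge1}\frac{(\ln2)^i}{i!}=g_r(t)+g_{r-1}(t).
\]
Multiplying by $m$ completes the proof. \qed
\end{proof}

The \emph{potential} of a wire $w$ of level $\ell$ is
\[
 \Phi(w)=\varphi_{\max\{\rho-\ell,0\}}(|X(w)|).
\]
It is at most $n$, and it equals $n$ if $X(w)=[n]$.

\begin{lemma}\label{lem:mono}
If a comparator turns $u,v$ into $p=u\vee v$ and $q=u\wedge v$, then
\[
 \Phi(p)+\Phi(q)\ge\Phi(u)+\Phi(v).
\]
\end{lemma}

\begin{proof}
Let $u$ and $v$ have levels $\ell\le\ell'$. Then $p$ has level $\ell$ and $X(p)\supseteq X(u)$, so $\Phi(p)\ge\Phi(u)$. If $\ell=\ell'$, then also $X(p)\supseteq X(v)$.

\emph{Case 1: $\ell<\ell'$ and $\ell'\ge\rho$.} For $x\in X(v)$ we have
\[
 c_x(q)\le2^{\ell'-1}+\theta2^{\ell'}\le\theta2^{\ell'+1},
\]
because $\theta\ge1/2$. So $\Phi(q)=|X(q)|\ge|X(v)|=\Phi(v)$.

\emph{Case 2: $\ell<\ell'<\rho$.} The wire $q$ has level $\ell'+1\le\rho$ and weight at most $2^\ell+2^{\ell'}<2^{\ell'+1}$. By Observation~\ref{obs:low}, $\Phi(q)=n\ge\Phi(v)$.

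\emph{Case 3: $\ell=\ell'\ge\rho$.} All four potentials are sizes of discount sets. The claim follows from $X(p)\supseteq X(u)\cup X(v)$ and $X(q)\supseteq X(u)\cap X(v)$.

\emph{Case 4: $\ell=\ell'<\rho$, and some $x$ lies in $X(u)\cap X(v)$.} Then
\[
 \wt(q)\le1+c_x(q)\le1+2(2^\ell-1)<2^{\ell+1}.
\]
As in Case 2, $\Phi(q)=n\ge\Phi(v)$.

\emph{Case 5: $\ell=\ell'<\rho$, and $X(u)\cap X(v)=\emptyset$.} For $x\in X(u)\cup X(v)$ we have $c_x(q)\le(2^\ell-1)+2^\ell$, so $x\in X(q)$ by Observation~\ref{obs:low}. Thus both $X(p)$ and $X(q)$ have at least $|X(u)|+|X(v)|$ elements. Apply Lemma~\ref{lem:phi} with $r=\rho-\ell$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The discount set of input wire $x$ is $\{x\}$, so the total potential of the inputs is $n\,g_\rho(\ln n)$. By Lemma~\ref{lem:mono}, the total potential of the outputs is at least as large. Each wire has potential at most $n$. Hence at least $g_\rho(\ln n)$ outputs have a nonempty discount set, and at least $g_\rho(\ln n)-k$ of them are among the last $n-k$ outputs.

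Each of the last $n-k$ outputs has weight greater than $k$, and so has level at least $J$. If such an output $w$ had level exactly $J$ and some $x\in X(w)$, then \eqref{eq:rho} would give
\[
 \wt(w)\le1+\theta2^J=1+2^J-2^{J-\rho}\le k ,
\]
a contradiction. So at least $g_\rho(\ln n)-k$ of these outputs have level at least $J+1$. By Observation~\ref{obs:level}, the size of the network is the sum of the levels of its outputs, and the bound follows. \qed
\end{proof}

The three theorems together give the following.

\begin{corollary}\label{cor:all}
Fix $k$, and let $R(n)$ be either $U(n,k)-Jn$ or $W(n,k)-Jn$. As $n\to\infty$:
\begin{enumerate}
\item $R(n)$ is bounded if and only if $k$ is a power of two.
\item If $k$ is not a power of two, then $R(n)=\Omega((\log n)^\rho)$ and $R(n)=o((\log n)^{\rho+1})$.
\item If $J\ge2$ and $k=2^J-1$, then $R(n)=\Theta((\log n)^{J-1})$.
\item If $J\ge3$ and $k\in\{2^J-2,\,2^J-3\}$, then $R(n)=\Theta((\log n)^{J-2})$.
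\end{enumerate}
\end{corollary}

\section{Conclusions}

For a fixed power of two $k$, the networks presented here are optimal up to an additive constant, and they remove the whole polylogarithmic term of the pairwise constructions. For every other fixed $k$ such a term is unavoidable, and its exponent lies in $[\rho,\rho+1)$. Corollary~\ref{cor:all} settles the order of the second term for all $k\le8$. For instance, the optimum is $3n+\Theta(\log n)$ for $k=6$, $3n+\Theta(\log^2n)$ for $k=7$, and $4n+O(1)$ for $k=8$.

The gain is asymptotic. It appears only when $n$ is large compared with $k$, and we do not claim smaller networks for the parameters common in SAT-solving. Two questions remain open. The first is the smallest function of $k$ that can replace $k^{3.5}$ in Theorem~\ref{thm:main}. The second is the exact order of the second term for the values of $k$ not settled above, of which the smallest is $k=9$.

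\begin{thebibliography}{99}

\bibitem{alekseev} V.~E. Alekseev. Sorting algorithms with minimum memory. \emph{Kibernetika} 5(5), 99--103, 1969.

\bibitem{asin} R.~As\'in, R.~Nieuwenhuis, A.~Oliveras, E.~Rodr\'iguez-Carbonell. Cardinality networks: a theoretical and empirical study. \emph{Constraints} 16, 195--221, 2011.

\bibitem{batcher} K.~E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 307--314, 1968.

\bibitem{bes} W.~G. Brown, P.~Erd\H os, V.~T. S\'os. Some extremal problems on $r$-graphs. In \emph{New Directions in the Theory of Graphs}, 53--63, Academic Press, 1973.

\bibitem{codish} M.~Codish, M.~Zazon-Ivry. Pairwise cardinality networks. \emph{LPAR-16}, LNCS 6355, 154--172, 2010.

\bibitem{een} N.~E\'en, N.~S\"orensson. Translating pseudo-Boolean constraints into SAT. \emph{Journal on Satisfiability, Boolean Modeling and Computation} 2, 1--26, 2006.

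\bibitem{frankl} P.~Frankl. On the trace of finite sets. \emph{Journal of Combinatorial Theory, Series A} 34, 41--45, 1983.

\bibitem{jm} S.~Jimbo, A.~Maruoka. A method of constructing selection networks with $O(\log n)$ depth. \emph{SIAM Journal on Computing} 25, 709--739, 1996.

\bibitem{kp} M.~Karpi\'nski, M.~Piotr\'ow. Smaller selection networks for cardinality constraints encoding. arXiv:1502.04551, 2015.

\bibitem{kp2} M.~Karpi\'nski, M.~Piotr\'ow. Encoding cardinality constraints using generalized selection networks. arXiv:1704.04389, 2017.

\bibitem{knuth} D.~E. Knuth. \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}. Second edition, Addison-Wesley, 1998.

\bibitem{mpt} P.~B. Miltersen, M.~Paterson, J.~Tarui. The asymptotic complexity of merging networks. \emph{Journal of the ACM} 43, 147--165, 1996.

\bibitem{oliveira} M.~V.~S. Oliveira. A three-comparator step for selection networks and the optimality of the median networks on 12 and 13 inputs. arXiv:2612.27521, 2026.

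\bibitem{pippenger} N.~Pippenger. Selection networks. \emph{SIAM Journal on Computing} 20, 878--887, 1991.

\bibitem{yao} A.~C. Yao. Bounds on selection networks. \emph{SIAM Journal on Computing} 9, 566--582, 1980.

\end{thebibliography}

\end{document}
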